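# INFERENCE AFTER COMPONENT SELECTION IN SMOOTHING SPLINE ANOVA: SHARP LIMITS FOR THE COSSO

Claude

*Autonomous unpublished manuscript*

Lin and Zhang left open the problem of inference after selection by the COSSO. We determine how accurately a main effect can be estimated at a point from the variables that the COSSO retains. The design is random, the noise is Gaussian, the regression function ranges over a ball of the COSSO penalty with smoothness $\ell\ge2$, and the tuning parameter lies in the range used for selection. No minimal signal size is assumed.

With interactions in fixed dimension, the best rate after selection is no better than the square root of the rate without selection. This holds for every smooth positive design density under which an interacting covariate is not conditionally uniform at the point of interest.

For additive models with uniform marginals and summable, nondegenerate dependence, we find the exact rate in terms of the smoothness $\gamma$ of the bivariate densities, under a sparsity condition and an upper limit on the tuning parameter. Smoothing the partial residuals attains this rate. The usual undersmoothed interval, which ignores the selection and is not debiased, has uniformly correct asymptotic coverage. For tuning of order $n^{-1/2+o(1)}$, selection costs nothing in rate if and only if $\gamma>\ell-1$. Over the whole ball, with unknown design and noise level, no estimator of any kind keeps the univariate rate when the dimension $d$ satisfies $n^{1/(2\ell)}\ll\log d\ll n^{1/3}$.

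**1. Introduction.** Suppose that $y_i=f_0(x_i)+\varepsilon_i$, $i=1,\ldots,n$. The vectors $x_i=(x_i^{(1)},\ldots,x_i^{(d)})$ are drawn independently from a density $p$ on $[0,1]^d$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. Smoothing spline ANOVA (SS-ANOVA) uses the expansion

$$f_0(x)=b+\sum_j f_j(x^{(j)})+\sum_{j<k}f_{jk}(x^{(j)},x^{(k)})+\cdots,\tag{1}$$

in which each component integrates to zero in each of its arguments. The COSSO of Lin and Zhang [16] penalizes the sum of the Sobolev norms of the components and sets some of them to zero. Their paper closes by noting that inference in a selected model is biased, and by asking whether the bias can be removed, for instance as in Shen, Huang and Ye [20]. We study this question for the value

$$\mu(t)=b+f_1(t)$$

of a main effect at a fixed point $t\in(0,1)$.

In parametric models, Leeb and Pötscher [15] showed that inference which ignores selection is not uniformly valid. Consistency theorems for additive models, such as that of Huang, Horowitz and Wei [13], avoid the difficulty by keeping the nonzero components away from zero. Other work conditions on the selection event or changes the target to a parameter of the selected model [2, 19, 21]. Uniformly valid inference on a component of a high-dimensional additive model has been obtained through debiasing, decorrelation or a second selection step, by Gregory, Mammen and Wahl [9], Lu, Kolar and Liu [18], Guo and Zhang [10], Kozbur [14] and Bach et al. [1]. These methods go back to the discarded variables. Cho and Liu [5] treat inference in SS-ANOVA without selection. To our knowledge, neither a uniform coverage theorem nor a lower bound has been available for inference that uses only the model selected by the COSSO.

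In this paper we prove both, and they match. The outcome depends on the model and on the design. Take cubic splines, fixed $d$, and tuning near the lower end of the selection range. The rate without selection is $n^{-3/8}$. With interactions and a smooth design that is not conditionally uniform, selection reduces it to about $n^{-3/16}$. In an additive model with uniform marginals and nondegenerate dependence, the rate stays at $n^{-3/8}$ if the bivariate densities have smoothness $\gamma>1$. It falls to about $n^{-(2+\gamma)/8}$ in the worst case if $\gamma\le1$. The positive result may be unexpected, since the COSSO can then miss components with $L_2$ norm as large as $n^{-1/4}$.

Section 2 defines the estimators to which our bounds apply and describes what the COSSO can miss. Section 3 treats interactions and Section 4 treats additive models. Section 5 gives a lower bound for all estimators in high dimension. Section 6 is a discussion, and all proofs are in the Appendix.

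## 2. Inference based on the selected model.

2.1. *The model and the COSSO.* Fix an integer $\ell\ge2$. As in [16], give the Sobolev space of order $\ell$ on $[0,1]$ the norm

$$\|g\|^2=\sum_{\nu=0}^{\ell-1}\Big(\int g^{(\nu)}\Big)^2+\int (g^{(\ell)})^2,$$

which is equivalent to the usual one. Let $\bar S$ be the subspace of functions with integral zero. For $\alpha\subset\{1,\ldots,d\}$, let $\mathcal F^\alpha$ be the tensor product of copies of $\bar S$ in the variables in $\alpha$. A model is a space $\mathcal F=\{1\}\oplus\mathcal F_1$, where $\mathcal F_1$ is a direct sum of spaces $\mathcal F^\alpha$ that includes all main effects. We consider any model with $d$ fixed, and the additive model with $d$ depending on $n$.

For $f=b+\sum_\alpha f_\alpha$, put $J(f)=\sum_\alpha\|f_\alpha\|$ and $\bar J(f)=|b|+J(f)$. The regression function lies in

$$\mathcal B=\{f\in\mathcal F:\bar J(f)\le R\},$$

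where $R>0$ is fixed. We write $\mathcal B_s$ for the functions in $\mathcal B$ with at most $s$ nonzero components. The subscripts $n$, $P$ and $2$ on norms and inner products refer to the empirical measure, the design distribution and Lebesgue measure.

The COSSO estimate $\hat f$ is any minimizer over $\mathcal F$ of

$$\|y-f\|_n^2+\tau^2J(f).\tag{2}$$

Throughout we assume

$$\tau\to0,\qquad \tau^2\{n/\log(ed)\}^{1/2}\to\infty.\tag{3}$$

The parameter $\lambda$ of [16] is a constant multiple of $\tau^4$. For fixed $d$, therefore, (3) is the condition $\lambda\to0$, $n\lambda\to\infty$ under which they prove consistent selection in a tensor product design.

Constants $c,C$ may depend on all fixed quantities. In the additive model they do not depend on $d$ or $s$. All probability statements are uniform over the stated classes.

2.2. *Post-selection estimators.* A *post-selection estimator* is a measurable function of $\hat f$, the responses, the values of $x^{(1)}$, and the values of the variables on which $\hat f$ depends. The variable of interest is thus always retained. The estimator may refit the selected model in any way, and it may use $p$, $\sigma$ and $R$.

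We call $\delta_n$ a *lower rate* for a class of estimators over a family of distributions if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_T\ \sup\ \mathrm{pr}\{|T-\mu(t)|\ge c\delta_n\}\ge1/3.$$

Here $T$ ranges over the class and the supremum is over the family. A lower rate also limits confidence intervals. Suppose that an interval contains an estimator in the class and has uniform asymptotic coverage $0.95$. Then, for some distribution in the family, its length is at least $c\delta_n$ with probability at least $1/3-0.05-o(1)$. This is so even if the width is computed from all the data.

The benchmark is the classical pointwise rate over a univariate Sobolev ball [7],

$$r_n=n^{-(2\ell-1)/(4\ell)}.$$

2.3. *What the COSSO can miss.* Write $\Delta=\hat f-f_0$, with constant term $\Delta_0$ and components $\Delta_\alpha$. The first lemma says that $\Delta$ has size $\tau$ in $L_2$, but only size $\tau^2$ when tested against smooth functions.

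LEMMA 1. *For $f_0\in\mathcal B$, the following hold with probability tending to one:*

(a) $\bar J(\Delta)\le C$ *and* $\|\Delta\|_n+\|\Delta\|_P\le C\tau$;

(b) $|\langle\Delta,g\rangle_P|\le\tau^2J(g)$ *for all* $g\in\mathcal F_1$;

(c) $\langle\Delta,\hat f_\alpha\rangle_P\le-\tau^2\|\hat f_\alpha\|/4$ *for all* $\alpha$.

Part (b) has a converse. Call $f\in\mathcal B$ *invisible* if $\langle f,1\rangle_P=0$ and $|\langle f,g\rangle_P|\le\tau^2J(g)/4$ for all $g\in\mathcal F_1$.

LEMMA 2. *If $f_0$ is invisible, then with probability tending to one the only minimizer of (2) is the constant $\bar y$.*

The upper bounds below come from Lemma 1. The lower bounds for post-selection estimators come from invisible functions with a large main effect at $t$.

**3. Models with interactions.** The following lower bound holds for each design that satisfies its assumptions, and that design may be known.

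THEOREM 1. *Let $d$ be fixed and let the model contain the interaction of $x^{(1)}$ and $x^{(2)}$. Suppose that $p$ is positive and $2\ell$ times continuously differentiable on $[0,1]^d$, and that the conditional distribution of $x^{(2)}$ given $x^{(1)}=t$ is not uniform. Then $\tau^{1-1/(2\ell)}$ is a lower rate for post-selection estimators over $\mathcal B$. The COSSO attains it:*

$$\hat b+\hat f_1(t)-\mu(t)=O_p(\tau^{1-1/(2\ell)}).$$

By (3), $\tau^{1-1/(2\ell)}/r_n^{1/2}\to\infty$. The loss is caused by selection. If all variables are available and $K$ is a bounded kernel on $[-1,1]$ that reproduces polynomials of degree $\ell-1$, then

$$\frac1{nh}\sum_iK\Big(\frac{x_i^{(1)}-t}{h}\Big)\frac{y_i}{p(x_i)}$$

has bias $O(h^{\ell-1/2})$ and variance $O\{(nh)^{-1}\}$. It attains $r_n$ at $h=n^{-1/(2\ell)}$.

The theorem covers independent covariates with a nonuniform marginal, and it covers analytic densities arbitrarily close to the uniform one. In its proof the data on the retained variable have exactly the same distribution under two regression functions. No refitting of the selected model can tell them apart.

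## 4. Additive models.

4.1. *Conditions on the design.* Let $L$ be the space of square integrable functions on $[0,1]$ with integral zero. For $0<\gamma\le\ell$ and $g\in L$, define

$$[g]_\gamma=\sup_{0<\delta\le1}\delta^{-\gamma/\ell}\inf_{g^*\in\bar S}\{\|g-g^*\|_2+\delta\|g^*\|\}.$$

For $\gamma<\ell$ this is a norm on the Besov space $B^\gamma_{2,\infty}$, so it is finite for Sobolev and Hölder functions of order $\gamma$. We have $[g]_\ell\le\|g\|$ and $\|g\|_2\le C[g]_\gamma$.

Let $p_{jk}$ be the density of $(x^{(j)},x^{(k)})$, $j\ne k$, and put

$$B_{jk}=\sup_u\,[p_{jk}(u,\cdot)-1]_\gamma,\qquad (Q_{jk}g)(u)=\int\{p_{jk}(u,v)-1\}g(v)\,dv.$$

For fixed $B>0$ and $\kappa>1$ we assume the following.

(C1) Each covariate is uniform on $[0,1]$.

(C2) $\sum_{k\ne j}(B_{jk}+B_{kj})\le B$ for each $j$.

(C3) $\sum_j\|g_j\|_2\le\kappa\sum_j\|g_j+\sum_{k\ne j}Q_{jk}g_k\|_2$ for all $g_1,\ldots,g_d\in L$.

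Under (C1), $Q_{jk}g$ is the conditional expectation of $g(x^{(k)})$ given $x^{(j)}$. Condition (C2) allows each covariate to depend on all the others. Condition (C3) excludes concurvity. It holds for some $\kappa$ if $d$ is fixed and $p$ is bounded away from zero. It also holds for any $d$ if $\sum_{j\ne k}\|Q_{jk}\|_{\rm op}\le1-1/\kappa$ for each $k$.

4.2. *A lower bound.* The price of selection in the additive model is

$$\beta_n=\tau^{1+\gamma/\ell}.$$

THEOREM 2. *Let $d,s\ge2$ and suppose that $n\tau^6\to0$. There is a density of $(x^{(1)},x^{(2)})$, not depending on $n$, with the following property. If the other covariates are independent and uniform, then (C1)–(C3) hold, and $r_n+\beta_n$ is a lower rate for post-selection estimators over $\mathcal B_s$.*

4.3. *Smoothing the partial residuals.* Let $w_1,\ldots,w_n$ be the weights of any linear smoother at $t$, depending only on $x_1^{(1)},\ldots,x_n^{(1)}$. Write $|w|_1$ and $|w|_2$ for their $\ell_1$ and Euclidean norms. Define

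$$\hat\mu=\sum_iw_i\Big\{y_i-\sum_{j\ge2}\hat f_j(x_i^{(j)})\Big\},\qquad \mu^*=\sum_iw_i\Big\{y_i-\sum_{j\ge2}f_j(x_i^{(j)})\Big\}.$$

The post-selection estimator $\hat\mu$ treats the other fitted components as known. The oracle $\mu^*$ does know them.

THEOREM 3. *Assume (C1)–(C3).*

(i) *For $f_0\in\mathcal B_s$,*

$$|\hat\mu-\mu^*|\le O_p(\beta_n)\,|w|_1+O_p\big(\{s\tau^{2\gamma/\ell}\log^2(ed)\}^{1/4}\big)\,|w|_2.$$

(ii) *If $\hat f$ is computed from a second, independent sample of size $n$, then for all $f_0\in\mathcal B$,*

$$|\hat\mu-\mu^*|\le O_p(\beta_n)\,|w|_1+O_p(1)\,|w|_2.$$

Two-step estimators of this form are classical. Their oracle theory uses an undersmoothed first step [12] or, in high dimension, a debiased one [9]. Here the first step is oversmoothed and is left uncorrected. The main estimate in the proof is a function space counterpart of the sup-norm bound for the LASSO [17].

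COROLLARY 1. *Assume (C1)–(C3), $f_0\in\mathcal B_s$ and*

$$s\tau^{2\gamma/\ell}\log^2(ed)\to0.\tag{4}$$

*Let $w$ be the weights of the least squares polynomial of degree $\ell-1$ on $[t-h,t+h]$, and let $\hat\sigma=\|y-\hat f\|_n$.*

(i) *If $h=n^{-1/(2\ell)}$, then $\hat\mu-\mu(t)=O_p(r_n+\beta_n)$.*

(ii) *If $nh\to\infty$ and $nh(r_n+\beta_n)^2\to0$, then, uniformly over the regression functions and designs,*

$$\frac{\hat\mu-\mu(t)}{\hat\sigma|w|_2}\to N(0,1)\quad\text{in distribution}.$$

The interval $\hat\mu\pm1.96\,\hat\sigma|w|_2$ therefore has uniform asymptotic coverage $0.95$, although it makes no allowance for selection. Its length is of order $(nh)^{-1/2}$, which may exceed $r_n+\beta_n$ by an arbitrarily slowly growing factor. Under the conditions of Theorem 2, no valid post-selection interval has worst-case length of smaller order than $r_n+\beta_n$.

Now take $\tau^2=n^{-1/2+o(1)}$, subject to (3), and $2\le s\le n^{\gamma/(2\ell)-\epsilon}$ for some $\epsilon>0$. Then (4) and $n\tau^6\to0$ both hold, and $\beta_n=n^{-(\ell+\gamma)/(4\ell)+o(1)}$. Hence *the rate $r_n$ is attainable after selection if and only if $\gamma>\ell-1$.* At $\gamma=\ell-1$ it is not, since (3) gives $\beta_n/r_n\to\infty$.

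There is no conflict with [15]. A large component can escape the COSSO only by oscillating, and a smooth conditional density averages the oscillation out. For $\gamma=\ell$ the remaining bias has order $\tau^2$. Such a bias would invalidate inference at the rate $n^{-1/2}$, but it can be negligible at the rate $r_n$.

**5. A limit on the dimension.** For $\gamma=\ell$, condition (3) makes $\beta_n$ larger than $\{(\log d)/n\}^{1/2}$. One might hope to remove this term by debiasing with all the variables. Over the whole ball $\mathcal B$ this is impossible.

THEOREM 4. *Consider the additive model with $f_0\in\mathcal B_s$, $s\ge2$, unknown $\sigma\in[1/2,1]$, and an unknown design satisfying (C1)–(C3) with $\gamma=\ell$. If $d\ge n^2$ and $\log d=o(n^{1/3})$, then*

$$r_n+\min\Big\{\frac{s\log d}{n},\Big(\frac{\log d}{n}\Big)^{1/2}\Big\}$$

*is a lower rate for the class of all estimators.*

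The proof adapts the mixture arguments of Cai and Guo [4] and Bradic, Fan and Zhu [3] from Gaussian linear models to bounded covariates.

For $s=d$ the bound is $r_n+\{(\log d)/n\}^{1/2}$. If we split the sample in half and use the weights of Corollary 1(i), Theorem 3(ii) gives the rate $r_n+\tau^2$. This matches the lower bound up to the arbitrarily slowly growing factor in (3). In the range of Theorem 4, the uncorrected estimator thus attains $r_n$ over $\mathcal B$ when $\log d=o(n^{1/(2\ell)})$, and no method attains it when $\log d/n^{1/(2\ell)}\to\infty$.

**6. Discussion.** The question in [16] has two answers under our conditions. In additive models with smooth designs, the usual interval needs no correction. With interactions, or with sufficiently rough designs, a correction that restores the rate $r_n$ must use the discarded variables. The lower bounds do not exclude such corrections, and we have not analyzed the particular method of [20].

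Our assumptions and those of the debiasing literature are not nested. We need no sparsity in the regressions of one covariate on the others, but we use smoothness of the design and a fixed bound on $J(f_0)$. Our coverage statements are unconditional, and they concern the exact minimizer of (2). Tuning below the range (3) is not covered. We do not know whether the sample splitting in Theorem 3(ii) can be avoided.

## APPENDIX

**Proofs.** We use a form of Nemirovski's inequality; see [8].

LEMMA A.1. *Let $(Z_{i1},\ldots,Z_{iN})$, $i=1,\ldots,n$, be independent arrays of centered random elements of Hilbert spaces. Then*

$$E\max_k\Big\|\sum_iZ_{ik}\Big\|^2\le C\log(eN)\sum_iE\max_k\|Z_{ik}\|^2.$$

PROOF. Symmetrize with random signs $e_i$ and condition on the arrays. With $q=2\log(eN)$, bound the maximum by the $\ell_q$ norm. The Kahane–Khintchine inequality gives $(E\|\sum_ie_iZ_{ik}\|^q)^{2/q}\le q\sum_i\|Z_{ik}\|^2$, and $N^{2/q}\le e$. □

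PROOF OF LEMMA 1. Regard the constants as one more component space. The reproducing kernels $K_\alpha$ are uniformly bounded, so $\|g\|_\infty\le c_0\bar J(g)$ for a constant $c_0$. Apply Lemma A.1 to $\varepsilon_iK_\alpha(x_i,\cdot)$ and to the centered versions of $K_\alpha(x_i,\cdot)\otimes K_{\alpha'}(x_i,\cdot)$. By (3), for each fixed $\eta>0$, with probability tending to one,

$$|\langle\varepsilon,g\rangle_n|\le\eta\tau^2\bar J(g),\qquad |\langle g,g^*\rangle_n-\langle g,g^*\rangle_P|\le\eta\tau^2\bar J(g)\bar J(g^*)\tag{A.1}$$

for all $g,g^*\in\mathcal F$. We work on this event.

The residual $e=y-\hat f=\varepsilon-\Delta$ satisfies the optimality conditions

$$|\langle e,g\rangle_n|\le\tfrac12\tau^2J(g)\quad(g\in\mathcal F),\qquad\langle e,\hat f_\alpha\rangle_n=\tfrac12\tau^2\|\hat f_\alpha\|.\tag{A.2}$$

Since $\|\Delta\|_n^2=\langle\varepsilon-e,\Delta\rangle_n$, they imply

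$$\|\Delta\|_n^2+\tfrac12\tau^2J(\hat f)\le\eta\tau^2\bar J(\Delta)+\tfrac12\tau^2R.$$

Taking $g=1$ in (A.2) gives $|\Delta_0|\le\eta\tau^2+c_0J(\Delta)$. Hence $\bar J(\Delta)\le1+(1+c_0)\{R+J(\hat f)\}$ for large $n$. If $\eta\le\{4(1+c_0)\}^{-1}$, these two inequalities give $\bar J(\Delta)\le C_0$ and $\|\Delta\|_n^2\le C_0\tau^2$, with $C_0$ free of $\eta$. Part (a) follows from (A.1).

Now require also that $\eta(1+C_0)\le1/4$. Then (A.1) gives

$$|\langle\Delta,g\rangle_P+\langle e,g\rangle_n|\le\tau^2J(g)/4\qquad(g\in\mathcal F_1).$$

Together with (A.2), this proves (b) and (c). □

PROOF OF LEMMA 2. On the event (A.1), $|\bar y|\le\eta\tau^2(1+R)$. For $g\in\mathcal F_1$ and small $\eta$,

$$|\langle y-\bar y,g\rangle_n|\le\{\tfrac14+\eta(1+R)(1+c_0)\}\tau^2J(g)\le\tfrac13\tau^2J(g).$$

The value of (2) at $\bar y+a+g$, with $a$ constant, therefore exceeds its value at $\bar y$ by at least $\|a+g\|_n^2+\tau^2J(g)/3$. This is positive unless $a=0$ and $g=0$. □

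LEMMA A.2. *Let $f$ be invisible, and let $\mu_f$ be its value of $\mu(t)$. Suppose that the total variation distance between the laws of $(y_i,x_i^{(1)})_{i\le n}$ under $f$ and $-f$ tends to zero. Then $|\mu_f|$ is a lower rate for post-selection estimators over $\{f,-f\}$.*

PROOF. By Lemma 2, under both functions a post-selection estimator equals, with probability tending to one, one and the same function $T_0$ of $(y_i,x_i^{(1)})_{i\le n}$. The events $\{|T_0-\mu_f|<|\mu_f|\}$ and $\{|T_0+\mu_f|<|\mu_f|\}$ are disjoint. So the probability of the first under $f$ and that of the second under $-f$ sum to at most $1+o(1)$. □

PROOF OF THEOREM 1. Let $F_u$ be the conditional distribution function of $x^{(2)}$ given $x^{(1)}=u$. The derivative of $F_t^{-1}$ is continuous and nonconstant, so it has a nonzero Fourier coefficient at some frequency $k\ge1$. Hence, for a suitable $\omega$, the function $\psi(z)=\cos(2\pi kz+\omega)$ satisfies

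$$A:=\int_0^1\psi\{F_t(v)\}\,dv=\int_0^1\psi(z)(F_t^{-1})'(z)\,dz\ne0.$$

Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(\ell)}(0)=1$. Put $h=\tau^{1/\ell}$, $a=ch^{\ell-1/2}$ and

$$V(u)=a\,\zeta^{(\ell)}\Big(\frac{u-t}{h}\Big),\qquad f(x)=V(x^{(1)})\,\psi\{F_{x^{(1)}}(x^{(2)})\}.$$

For large $n$, $V$ is supported in $(0,1)$ and has Sobolev norm at most $Cc$. The second factor of $f$ has bounded derivatives up to order $2\ell$. Thus $f\in\mathcal F$ and $\bar J(f)\le Cc$.

The variable $F_{x^{(1)}}(x^{(2)})$ is uniform and independent of $x^{(1)}$, and $\psi$ maps a uniform variable to a symmetric one. Therefore $\langle f,1\rangle_P=0$, and $(y_i,x_i^{(1)})$ has the same law under $f$ and $-f$.

For $g\in\mathcal F^\alpha$ we have $\langle f,g\rangle_P=\int VG$, where

$$G(u)=\int\psi\{F_u(x^{(2)})\}\,(gp)(u,x^{(2)},\ldots,x^{(d)})\,dx^{(2)}\cdots dx^{(d)}.$$

The derivatives of $g$ in its first argument, up to order $\ell$, have $L_2$ norm at most $C\|g\|$. By Leibniz's rule, $\|G^{(\ell)}\|_2\le C\|g\|$. Integrating by parts $\ell$ times,

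$$|\langle f,g\rangle_P|=ah^\ell\Big|\int\zeta\Big(\frac{u-t}{h}\Big)G^{(\ell)}(u)\,du\Big|\le Cah^{\ell+1/2}\|g\|=Cc\,\tau^2\|g\|.$$

So $f$ is invisible for small $c$. The main effect is obtained by integrating out the other variables, so $\mu_f=aA=cA\tau^{1-1/(2\ell)}$. Lemma A.2 gives the lower bound.

For the upper bound, let $D=\Delta_0+\Delta_1$, which is the integral of $\Delta$ over $x^{(2)},\ldots,x^{(d)}$. Since $p$ is bounded below, Lemma 1(a) gives $\|D\|_2\le C\tau$ and $\|D^{(\ell)}\|_2\le C$. The Sobolev inequality on an interval of length $h$ yields

$$|D(t)|\le C\{h^{-1/2}\|D\|_2+h^{\ell-1/2}\|D^{(\ell)}\|_2\}\le C\tau^{1-1/(2\ell)}.\qquad□$$

PROOF OF THEOREM 2. The lower rate $r_n$ holds for all estimators by the usual argument. With $\zeta$ as above and $h=n^{-1/(2\ell)}$, the functions $\pm ch^{\ell-1/2}\zeta^{(\ell)}\{(x^{(1)}-t)/h\}$ lie in $\mathcal B_1$ for small $c$. Their values at $t$ differ by $2cr_n$, and the Kullback–Leibler divergence between the two samples is $O(c^2)$. It remains to obtain $\beta_n$.

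*The design.* Take a compactly supported orthonormal wavelet of class $C^\ell$ with $\ell$ vanishing moments [6]. It is the $\ell$th derivative of a compactly supported function. For $q\ge q_0$, let $\phi_q$ be the sum of the level $q$ wavelets supported in $(0,1)$, normalized in $L_2$. These functions are orthonormal and have integral zero. Bounded overlap of the supports and integration by parts give

$$\|\phi_q\|_\infty\le C,\qquad\|\phi_q\|\le C2^{q\ell},\qquad|\langle\phi_q,g\rangle_2|\le C2^{-q\ell}\|g\|\quad(g\in\bar S).\tag{A.3}$$

If $\gamma<\ell$, let $G=\sum_{q\ge q_0}2^{-q\gamma}\phi_q$, with partial sums $G_r$ over $q\le r$. Then $G$ is bounded, $\|G-G_r\|_2\le C2^{-r\gamma}$ and $\|G_r\|\le C2^{r(\ell-\gamma)}$. Choosing $2^{-r\ell}$ of order $\delta$ shows that $[G]_\gamma<\infty$. If $\gamma=\ell$, let $G=\phi_{q_0}$.

Put $\psi(u)=\sqrt2\cos2\pi(u-t)$ and

$$p(x)=1+\eta\,\psi(x^{(1)})G(x^{(2)}).$$

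For a small fixed $\eta>0$, this is a density satisfying (C1)–(C3).

*The regression function.* For $f_2\in\bar S$ put $m=\langle f_2,G\rangle_2$ and $f(x)=f_2(x^{(2)})-\eta m\psi(x^{(1)})$. Then

$$E(f\mid x^{(j)})=0\quad(j\ne2),\qquad E(f\mid x^{(2)})=f_2-\eta^2mG,\qquad\mu_f=-\sqrt2\,\eta m.$$

If $\gamma=\ell$, take $f_2=c\tau^2G$. Then $m=c\beta_n$ and $\bar J(f)\le Cc\tau^2$, so $f$ is invisible for small $c$.

If $\gamma<\ell$, choose $r$ with $2^{-r\ell}\le\tau<2^{-(r-1)\ell}$ and set

$$a=c2^{-r\ell},\qquad m=\frac{a2^{-r\gamma}}{1-\eta^2\|G_r\|_2^2},\qquad f_2=a\phi_r+\eta^2mG_r.$$

Orthonormality confirms that $\langle f_2,G\rangle_2=m$, and $m$ is of exact order $\beta_n$. By (A.3), $\bar J(f)\le Cc$. Moreover,

$$E(f\mid x^{(2)})=a\phi_r-\eta^2m\sum_{q>r}2^{-q\gamma}\phi_q.$$

By (A.3), its inner product with $g\in\bar S$ is at most $Ca2^{-r\ell}\|g\|\le Cc\tau^2\|g\|$ in absolute value. Again $f$ is invisible for small $c$. In both cases $\|f\|_\infty\le C\tau$.

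*The two laws.* Condition on $x^{(1)}$ and let $W=f(x)/\sigma$, so that $EW=0$ and $|W|\le C\tau$. Under $\pm f$, the density of $y/\sigma$ with respect to the standard normal law is

$$L_\pm(z)=Ee^{\pm Wz-W^2/2}=\sum_{k\ge0}(\pm1)^kE(W^k)H_k(z)/k!,$$

where the $H_k$ are the Hermite polynomials. Jensen's inequality gives $L_-\ge1/2$ for large $n$. The $\chi^2$ divergence between the two conditional laws is thus at most

$$8\sum_{k\ge3,\ k\text{ odd}}\{E(W^k)\}^2/k!\le C\tau^6.$$

For the $n$ pairs $(y_i,x_i^{(1)})$ it is at most $(1+C\tau^6)^n-1\to0$. Lemma A.2 completes the proof. □

PROOF OF THEOREM 3. Work on the event of Lemma 1. Define an operator $\Gamma$ on $L^d$ by $(\Gamma g)_j=g_j+\sum_{k\ne j}Q_{jk}g_k$. Identifying an array with the sum of its entries, we have

$$\langle g,g^*\rangle_P=\sum_j\langle g_j,(\Gamma g^*)_j\rangle_2.$$

By (C2), each $Q_{jk}$ is a Hilbert–Schmidt operator. Thus $\Gamma$ is nonnegative, self-adjoint, and a compact perturbation of the identity. Applying (C3) to an eigenvector shows that all eigenvalues are at least $1/\kappa$. Hence $\Gamma$ is invertible and

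$$\sum_j\|g_j\|_2^2\le\kappa\Big\|\sum_jg_j\Big\|_P^2.\tag{A.4}$$

*Step 1: the error in a weak norm.* Let $g\in L$ be a function of one covariate. For $g^*\in\bar S$ in the same covariate, Lemma 1(a) and (b) give $|\langle\Delta,g\rangle_P|\le C\tau\|g-g^*\|_2+\tau^2\|g^*\|$. Taking $\delta=\tau$ in the definition of $[g]_\gamma$, we get

$$|\langle\Delta,g\rangle_P|\le C\beta_n[g]_\gamma.\tag{A.5}$$

Next fix $k$ and $g\in L$. Let $U\in L^d$ have $k$th entry $g$ and all other entries zero, and let $G=\Gamma^{-1}U$. By (C3), $\sum_j\|G_j\|_2\le\kappa\|g\|_2$. Since

$$(Q_{ji}G_i)(\cdot)=\int\{p_{ij}(v,\cdot)-1\}G_i(v)\,dv,$$

Minkowski's inequality gives $[Q_{ji}G_i]_\gamma\le B_{ij}\|G_i\|_2$. From $G_j=U_j-\sum_{i\ne j}Q_{ji}G_i$ and (C2) we obtain

$$\sum_j[G_j]_\gamma\le[g]_\gamma+B\kappa\|g\|_2\le C[g]_\gamma.$$

Each $G_j$ has mean zero, so $\langle\Delta_k,g\rangle_2=\sum_j\langle\Delta,G_j\rangle_P$. By (A.5), $|\langle\Delta_k,g\rangle_2|\le C\beta_n[g]_\gamma$. Choosing $g=p_{jk}(u,\cdot)-1$ gives

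$$\|Q_{jk}\Delta_k\|_\infty\le C\beta_nB_{jk}\qquad(j\ne k).\tag{A.6}$$

*Step 2: the total size of the derivatives.* Let $I$ index the nonzero components of $f_0$, and put $D=\sum_{j\notin I}\Delta_j=\sum_{j\notin I}\hat f_j$. Sum Lemma 1(c) over $j\notin I$ and use (A.6):

$$\|D\|_P^2+\tfrac14\tau^2J(D)\le-\sum_{j\notin I}\sum_{k\in I}\langle Q_{jk}\Delta_k,\Delta_j\rangle_2\le C\beta_n\sum_{j\notin I}a_j\|\Delta_j\|_2,$$

where $a_j=\sum_{k\in I}B_{jk}$. By (C2), $a_j\le B$ and $\sum_ja_j\le sB$, so $\sum_ja_j^2\le sB^2$. By (A.4), the right-hand side is at most $C\beta_n\sqrt s\,\|D\|_P$. Consequently

$$J(D)\le Cs\beta_n^2/\tau^2=Cs\tau^{2\gamma/\ell}.$$

For the components in $I$, use the interpolation inequality $\|g'\|_2\le C\|g\|_2^{1-1/\ell}\|g\|^{1/\ell}$. Hölder's inequality, (A.4) and Lemma 1(a) give

$$\sum_{j\in I}\|\Delta_j'\|_2\le C\Big(\sum_{j\in I}\|\Delta_j\|_2\Big)^{1-1/\ell}J(\Delta)^{1/\ell}\le C(s\tau^2)^{(\ell-1)/(2\ell)}.$$

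Since $(\ell-1)/(2\ell)\ge1/4$ and $\tau^2\le\tau^{2\gamma/\ell}$, the last two displays imply

$$\sum_j\|\Delta_j'\|_2\le C(s\tau^{2\gamma/\ell})^{1/4}\tag{A.7}$$

when $s\tau^{2\gamma/\ell}\le1$. Otherwise (A.7) follows from $J(\Delta)\le C$.

*Step 3: the smoother.* We have

$$\mu^*-\hat\mu=\sum_iw_i\sum_{j\ge2}(Q_{1j}\Delta_j)(x_i^{(1)})+\sum_{j\ge2}\sum_iw_i\{\Delta_j(x_i^{(j)})-(Q_{1j}\Delta_j)(x_i^{(1)})\}.$$

By (A.6) and (C2), the first term is at most $C\beta_n|w|_1$ in absolute value. For the second, let $\chi_{ij}\in L_2[0,1]$ be the indicator of $[0,x_i^{(j)}]$, and put

$$Z_{ij}=w_i\{\chi_{ij}-E(\chi_{ij}\mid x_i^{(1)})\}.$$

The identity $g(x_i^{(j)})=g(0)+\langle g',\chi_{ij}\rangle_2$ holds for every $g\in\bar S$, and therefore for the random function $\Delta_j$. So the second term equals $\sum_{j\ge2}\langle\Delta_j',\sum_iZ_{ij}\rangle_2$.

Given all the values of $x^{(1)}$, the arrays $(Z_{ij})_j$ are independent and centered, with $\|Z_{ij}\|_2\le|w_i|$. Lemma A.1 gives

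$$\max_j\Big\|\sum_iZ_{ij}\Big\|_2=O_p\{\log^{1/2}(ed)\}\,|w|_2.$$

With (A.7), this proves (i).

For (ii), condition also on the sample used to compute $\hat f$. The second term is then a sum of independent centered variables. Its variance is at most $c_0^2J(\Delta)^2|w|_2^2\le C|w|_2^2$, and Chebyshev's inequality applies. □

PROOF OF COROLLARY 1. In both parts $h\to0$ and $nh\to\infty$. By (C1), the rescaled local moment matrix converges in probability to a positive definite matrix. Hence $|w|_1=O_p(1)$, and $nh|w|_2^2$ converges in probability to a positive constant. The weights reproduce polynomials of degree $\ell-1$, so Taylor's formula and the Cauchy–Schwarz inequality give

$$\mu^*-\mu(t)=\sum_iw_i\varepsilon_i+O_p(h^{\ell-1/2}).$$

Theorem 3(i) and (4) now yield

$$\hat\mu-\mu(t)=\sum_iw_i\varepsilon_i+O_p(h^{\ell-1/2}+\beta_n)+o_p(|w|_2).$$

This proves (i). Under the conditions of (ii), $nh^{2\ell}=(nhr_n^2)^{2\ell}\to0$ and $nh\beta_n^2\to0$, so both remainders are $o_p(|w|_2)$. The variable $\sum_iw_i\varepsilon_i/(\sigma|w|_2)$ is standard normal. Finally, $|\hat\sigma-\|\varepsilon\|_n|\le\|\Delta\|_n\le C\tau$ with probability tending to one, so $\hat\sigma\to\sigma$ in probability. □

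PROOF OF THEOREM 4. The lower rate $r_n$ was obtained in the proof of Theorem 2. For the other term, let $\phi(u)=\sqrt2\cos2\pi(u-t)$, so that $\int\phi=\int\phi^3=0$ and $\int\phi^2=1$. With an absolute constant $C_1$ specified below and a small $c\le1$, put

$$a^2=\frac{\log d}{4C_1n},\qquad N=\min\{s-1,\lfloor c/a\rfloor\},\qquad v=Na^2.$$

Then $a^2\le v\le a\to0$, and $v$ has the order of the minimum in the theorem.

*The distributions.* Under $P_0$ the design is uniform, $f_0=0$ and $\sigma=1$. For each $I\subset\{2,\ldots,d\}$ of size $N$, define $P_I$ by

$$p(x)=\prod_{j\in I}\{1+a\phi(x^{(1)})\phi(x^{(j)})\},\qquad f_0=a\sum_{j\in I}\xi_j,\qquad\sigma^2=1-v,$$

where $\xi_j=\phi(x^{(j)})-a\phi(x^{(1)})$.

The marginals are uniform. For distinct $j,k\in I$ we have $p_{1j}-1=a\,\phi\otimes\phi$ and $p_{jk}-1=a^2\phi\otimes\phi$, and all other pairs are independent. Since $Na\le c$, conditions (C2) and (C3) hold and $f_0\in\mathcal B_s$ when $c$ is small. The target is $0$ under $P_0$ and $-\sqrt2\,v$ under every $P_I$. It suffices to show that the $\chi^2$ divergence of the uniform mixture of the $P_I^n$ from $P_0^n$ tends to zero.

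*One observation.* Let $L_I=dP_I/dP_0$. Fix $I,I'$ with $|I\cap I'|=k$, and put $z=N^{-1/2}\sum_{j\in I}\xi_j$ and $z'=N^{-1/2}\sum_{j\in I'}\xi_j$. Integrating $y$ out of $E_0L_IL_{I'}$ produces the Mehler kernel

$$M_v(z,z')=(1-v^2)^{-1/2}\exp\Big\{\frac{2vzz'-v^2(z^2+z'^2)}{2(1-v^2)}\Big\}.$$

As a function of complex $v$ on $|v|\le1/50$, it is analytic and bounded by $2e^{(z^2+z'^2)/20}$. Cauchy's estimates give, for $0\le v\le1/100$,

$$M_v(z,z')\le1+vzz'+\tfrac12v^2(z^2-1)(z'^2-1)+Cv^3e^{(z^2+z'^2)/20}.\tag{A.8}$$

Condition on $x^{(1)}$ and write $\rho=a\phi(x^{(1)})$. The conditional expectation of $L_IL_{I'}$ is $(1+\rho^2)^k\tilde EM_v(z,z')$. Under $\tilde E$ the coordinates are independent, with density $1+\rho\phi$ on the symmetric difference of $I$ and $I'$, and density $(1+\rho\phi)^2/(1+\rho^2)$ on their intersection.

On the symmetric difference, $\tilde E\xi_j=0$ and $\tilde E\xi_j^2=1-\rho^2$. On the intersection, $|\tilde E\xi_j|\le Ca$. Thus $z$ and $z'$ have bounded means. Each $\xi_j$ lies in an interval of length $2\sqrt2$, so Hoeffding's inequality gives $\tilde Ee^{(z^2+z'^2)/20}\le C$.

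The linear term in (A.8) has expectation

$$a^2\tilde E\Big(\sum_{j\in I\cap I'}\xi_j\Big)^2\le Ca^2(k+k^2a^2)\le Cka^2.$$

If $k=0$, the quadratic term has expectation $v^2\rho^4/2\le Cv^3$. If $k\ge1$, its expectation is at most $Cv^2\le Ca^2\le Cka^2$. Since $(1+\rho^2)^k\le e^{2ka^2}$, we conclude that

$$E_0L_IL_{I'}\le\exp\{C_1(ka^2+v^3)\}$$

for an absolute constant $C_1$.

*The mixture.* For independent uniform $I$ and $I'$, the overlap $k$ is hypergeometric. By Theorem 4 of [11], its moment generating function is bounded by that of the binomial law with parameters $N$ and $N/(d-1)$. Therefore

$$1+\chi^2\le e^{C_1nv^3}Ee^{C_1na^2k}\le\exp\Big\{C_1na^3+\frac{N^2d^{1/4}}{d-1}\Big\}.$$

The first term in the exponent tends to zero because $\log d=o(n^{1/3})$. The second tends to zero because $N^2\le a^{-2}\le Cn\le Cd^{1/2}$. □

## REFERENCES

[1] BACH, P., KLAASSEN, S., KUECK, J. and SPINDLER, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. arXiv:2004.01623.

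[2] BACHOC, F., PREINERSTORFER, D. and STEINBERGER, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* **48** 440–463.

[3] BRADIC, J., FAN, J. and ZHU, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50** 615–639.

[4] CAI, T. T. and GUO, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45** 615–646.

[5] CHO, Y. and LIU, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

[6] DAUBECHIES, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

[7] DONOHO, D. L. and LOW, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

[8] DÜMBGEN, L., VAN DE GEER, S., VERAAR, M. and WELLNER, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* **117** 138–160.

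[9] GREGORY, K., MAMMEN, E. and WAHL, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49** 1514–1536.

[10] GUO, Z. and ZHANG, C.-H. (2019). Local inference in additive models with decorrelated local linear estimator. arXiv:1907.12732.

[11] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[12] HOROWITZ, J., KLEMELÄ, J. and MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[13] HUANG, J., HOROWITZ, J. L. and WEI, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38** 2282–2313.

[14] KOZBUR, D. (2015). Inference in additively separable models with a high-dimensional set of conditioning variables. arXiv:1503.05436.

[15] LEEB, H. and PÖTSCHER, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21** 21–59.

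[16] LIN, Y. and ZHANG, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34** 2272–2297.

[17] LOUNICI, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* **2** 90–102.

[18] LU, J., KOLAR, M. and LIU, H. (2020). Kernel meets sieve: Post-regularization confidence bands for sparse additive model. *J. Amer. Statist. Assoc.* **115** 2084–2099.

[19] RÜGAMER, D., BAUMANN, P. and GREVEN, S. (2020). Selective inference for additive and linear mixed models. arXiv:2007.07930.

[20] SHEN, X., HUANG, H. and YE, J. (2004). Inference after model selection. *J. Amer. Statist. Assoc.* **99** 751–762.

[21] ZHAO, S., WITTEN, D. and SHOJAIE, A. (2021). In defense of the indefensible: A very naïve approach to high-dimensional inference. *Statist. Sci.* **36** 562–577.
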